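\documentclass{amsart}
\usepackage{amssymb,mathtools,fullpage,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\soft}{sp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title{Softplus neural nets of any depth and the inverse game problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Softplus neural net computes the value of an entropically regularized turn-based game, so that training is an inverse game problem. We solve this problem, in the sense of agnostic learning, in polynomial time at every fixed normalized temperature, with no dependence on the horizon or on the number of states. Let $R$ be the Euclidean radius of the inputs, multiplied by the path norm and divided by the temperature. Under any distribution of inputs and labels, of order $(11/\eps)^{2+R^2}$ samples suffice to compete with all Softplus nets of any depth and width, and with all regularized turn-based stochastic games. Each of these is also uniformly $\eps$-close to a net with one hidden layer of that size, in every dimension. For games, statistical query algorithms need $\exp(\Omega(R^2/\log^2R))$ resources at fixed accuracy. The proof rests on a representation theorem: the value of any regularized game is a matrix coefficient of a single resolvent. We also find the exact worst-case error of polynomial approximation on a cube, and we characterize by a Pick matrix the data that a game with one input can reproduce.
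\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
\subsection{Summary of results}
Gaubert and Vlassopoulos~\cite{GV} proved that a Softplus neural net computes the value of a zero-sum turn-based game with entropic regularization, the input being the terminal reward. They observed that training then becomes an \emph{inverse game problem}: one is shown terminal rewards together with values, and looks for a game that accounts for them. This raises two questions. Which functions are values of such games? Can the inverse problem be solved efficiently?

Without regularization, general games have no useful structure beyond being Lipschitz. Every $1$-Lipschitz function satisfies $f(x)=\max_a\min_{\|w\|_2\le1}(f(a)+\ip{w}{x-a})$, and learning such functions takes a number of samples exponential in the dimension.

Positive temperature changes both answers. We prove that \textit{the value of an entropically regularized game, whatever its horizon and its number of states, is a matrix coefficient of one resolvent} (Theorem~\ref{th-resolvent}). We deduce that \textit{Softplus nets of bounded path norm and of arbitrary depth and width are learnable in time polynomial in the dimension and in the inverse accuracy}, with no assumption on the labels or on the distribution of the inputs in a ball (Theorem~\ref{th-learn}). The same holds for all regularized turn-based games. We also deduce that \textit{such a net or game can be replaced by one hidden layer whose width does not depend on the original depth, width or dimension} (Corollary~\ref{cor-collapse}).

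\subsection{The resolvent of a game}
Normalize the game so that all temperatures are at least $1$. Let its terminal rewards be $\ip{w_j}{x}$, with $\|w_j\|_2\le1$, and let $V(x)$ be its value. For every base point $x^0$, Theorem~\ref{th-resolvent} provides a unit vector $\zeta$, a self-adjoint contraction $S$ and orthogonal projections $P_j$ summing to the identity, such that
\begin{equation}\label{e-main}
V(x^0+h)=V(x^0)+2\ip{\zeta}{(I-X(h)S)^{-1}X(h)\zeta},
\qquad X(h)=\sum_j\tanh\Big(\frac{\ip{w_j}{h}}{2}\Big)P_j .
\end{equation}
The formula holds for all $h$. All stages of the game are absorbed in operators of norm at most one, which is why the horizon disappears from our estimates. The proof passes through electrical networks, see Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{\textbf{Regularized game / electrical network correspondence}}\label{tab}
\footnotesize
\begin{tabular}{|l|l|}
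\hline
\textbf{Game}&\textbf{Electrical network}\\ \hline
Value $V$&Effective conductance $e^V$\\ \hline
Terminal reward $\ip{w}{x}$&Conductor of conductance $e^{\ip{w}{x}}$\\ \hline
Reward $r$ on an arc&Subnetwork scaled by $e^r$\\ \hline
\textit{Max} state at temperature $1$&Parallel connection\\ \hline
\textit{Min} state at temperature $1$&Series connection\\ \hline
Chance state, or temperature above $1$&Limit of series-parallel connections\\ \hline
\end{tabular}
\end{table}

\subsection{The inverse game problem}
From~\eqref{e-main} we obtain bounds on all iterated Laplacians $\Delta^kV$ that do not depend on the dimension. They allow us to invert the heat semigroup approximately. As a result, every $V-V(0)$ lies within $2e^{-k}$, uniformly on $\R^d$, of a function of norm at most $3$ for the kernel $e^{k\ip{x}{x'}}$ (Theorem~\ref{th-feature}). Stochastic gradient descent with this kernel learns on the ball of radius $R$ from
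\[
n=\big\lceil(B+1)^2(11/\eps)^{2+R^2}\big\rceil
\]
samples in time $O(dn^2)$, where $B$ bounds $|V(0)|$. For Softplus nets with temperature $\tau$, path norm at most $\Gamma$ and inputs of norm at most $r$, we have $R=\Gamma r/\tau$, and $\eps$ and $B$ are measured in units of $\tau$. For instance, if $\tau=r=1$ and all rows of weights have $\ell_1$ norm at most $1$, then $O((B+1)^2\eps^{-3})$ samples suffice at every depth.

Three further results complete the picture. On the cube $[-R,R]^d$, with terminal rewards $\pm x_i$, the worst-case error of approximation by polynomials of degree less than $k$ in the variables $\tanh(x_i/2)$ is exactly $2\artanh(\tanh^k(R/2))$ (Theorem~\ref{th-poly}). With one input, the inverse problem has an exact solution if and only if an explicit matrix is positive semidefinite (Theorem~\ref{th-pick}). Finally, statistical query algorithms on the ball need resources exponential in $R^2/\log^2R$ and in $R\log(1/\eps)$ (Theorem~\ref{th-lower}).

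Our bounds are polynomial only for fixed $R$, and the net returned by the learner may have much larger weights than the nets it competes with. The lower bounds concern general games. They match the growth in $R$ of the logarithm of the complexity at fixed accuracy, up to a factor $\log^2R$. They leave a gap between $R$ and $R^2$ in the exponent of $1/\eps$.

\subsection{Related work}
The idea of learning a neuron by placing it in a kernel space is due to Shalev-Shwartz, Shamir and Sridharan~\cite{SSS}. Zhang, Lee and Jordan~\cite{ZLJ} extended it to $\ell_1$-bounded nets of constant depth. They obtain polynomial time for certain entire activations, and time quasi-polynomial in $1/\eps$ for the sigmoid. See~\cite{GKKT} for ReLU nets. Goel and Klivans~\cite{GK} reached polynomial time for two nonlinear layers. These works expand the activations layer by layer, so that the cost compounds with the depth. To our knowledge, no distribution-free polynomial bound was known for Softplus nets of unbounded depth. Holomorphic extensions of deep nets under constraints on the weights appear in~\cite{LMRS}. Corollary~\ref{cor-collapse} contrasts with the result of Safran, Eldan and Shamir~\cite{SES} that one hidden layer of width polynomial in $d$ and $1/\eps$ cannot approximate all Lipschitz radial functions.

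Todorov~\cite{Tod} showed that the exponential change of variables linearizes a special class of one-player problems. At zero temperature, stochastic games are related to nonarchimedean semidefinite programs~\cite{AGS}, and Boolean formulas are related to series-parallel networks, see~\cite{JK}. The tools of Section~\ref{sec-networks} are classical. The variational form of a series connection goes back to Anderson and Duffin~\cite{AD}, and the integral decomposition of means to Kubo and Ando~\cite{KA}. The computation in Lemma~\ref{lem-scatter} is the one behind the Eyre--Milton expansion for composites~\cite{EM}, to which we add an integration that produces the logarithm. Formula~\eqref{e-main} is a realization of the type studied in~\cite{AM}. Lemma~\ref{lem-pair} is an estimate of the kind used by Buchholz~\cite{Buc} for the operator Khintchine inequality. Our contribution is to show that these tools apply to all regularized stochastic games, and to derive from them the bounds on Laplacians, the kernel approximation and their consequences.

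\subsection{Organization of the paper}
Sections~\ref{sec-games} and~\ref{sec-networks} introduce games and series-parallel networks. Section~\ref{sec-resolvent} proves the resolvent formula. Section~\ref{sec-appl} applies the correspondence to approximation, and Section~\ref{sec-inverse} treats the inverse game problem.

\section{Basics of entropically regularized turn-based games}\label{sec-games}
\subsection{Games with an input}
\begin{definition}
A \emph{game with input} $x\in\R^d$ is a finite acyclic directed graph with an initial state and a reward $r_{ss'}\in\R$ on each arc. A state $s$ without successors is terminal and carries a vector $w_s\in\R^d$. Any other state is either a \textit{Max} or \textit{Min} state, with a temperature $\tau_s>0$, or a chance state, with probabilities $p_{ss'}$ on its outgoing arcs. The values satisfy the Shapley--Bellman recursion
\begin{equation}\label{e-SB}
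V_s(x)=\begin{cases}
\ip{w_s}{x}&\text{at a terminal state},\\
\tau_s\log\sum_{s'}\exp\big((r_{ss'}+V_{s'}(x))/\tau_s\big)&\text{at a \textit{Max} state},\\
-\tau_s\log\sum_{s'}\exp\big(-(r_{ss'}+V_{s'}(x))/\tau_s\big)&\text{at a \textit{Min} state},\\
\sum_{s'}p_{ss'}(r_{ss'}+V_{s'}(x))&\text{at a chance state}.
\end{cases}
\end{equation}
The value of the game is that of its initial state.
\end{definition}
This is the game in which each player is credited with $\tau_s$ times the entropy of their own randomized move, see~\cite[Section~7]{GV}. A terminal state with $w_s=0$ is a cemetery. A discount factor below $1$ is a chance move to a cemetery.

\begin{definition}
We denote by $\G$ the set of values of games in which $\tau_s\ge1$ and $\|w_s\|_2\le1$ for all $s$. We denote by $\G_\pm\subset\G$ the subset obtained when all terminal rewards are of the form $0$ or $\pm x_i$.
\end{definition}
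There is no restriction on the size of the graph or on the rewards $r_{ss'}$. Both classes contain $0$, are convex, and are stable under addition of constants. They are stable under $V\mapsto-V$, by exchanging the players. The operations in~\eqref{e-SB} are nonexpansive in the sup norm, so every $V\in\G$ is $1$-Lipschitz for the Euclidean norm. It is also smooth, with bounded derivatives of each positive order.

\subsection{Reminder on Softplus neural nets}
Put $\soft_\tau(s)=\tau\log(1+e^{s/\tau})$. A Softplus net, with skip connections allowed, is given by
\[
y_i=\soft_\tau\Big(\ip{a_i}{x}+\sum_{j<i}W_{ij}y_j+b_i\Big)\quad(1\le i<N),
\qquad f=\ip{a_N}{x}+\sum_{j<N}W_{Nj}y_j+b_N .
\]
Define $\Gamma_i=\|a_i\|_2+\sum_{j<i}|W_{ij}|\Gamma_j$, and call $\max_{i\le N}\Gamma_i$ the \emph{path norm}. It does not involve the biases. For a layered net, it is at most the largest partial product, starting from the input, of the maximal $\ell_1$ norms of the rows of the weight matrices. These row norms are the discount factors of~\cite{GV}. The same bound holds with Frobenius norms, by the Cauchy--Schwarz inequality.

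The next statement is the Softplus net game of~\cite[Theorem~2]{GV}, with the weights normalized as in~\cite{BK}.

\begin{proposition}\label{prop-net}
If the path norm is at most $\Gamma>0$, then $x\mapsto f(\tau x/\Gamma)/\tau$ belongs to $\G$. If $\|a_i\|_1$ replaces $\|a_i\|_2$ in the definition of the path norm, this function belongs to $\G_\pm$.
\end{proposition}
\begin{proof}
Neurons with $\Gamma_i=0$ are constant and can be absorbed in the biases. For the others, set $\tilde y_i(x)=\frac{\Gamma}{\tau\Gamma_i}y_i(\tau x/\Gamma)$. Since $\lambda\soft_\tau(s)=\soft_{\lambda\tau}(\lambda s)$ for $\lambda>0$,
\[
\tilde y_i=\soft_{\Gamma/\Gamma_i}\Big(\frac{\ip{a_i}{x}}{\Gamma_i}+\sum_{j<i}\frac{W_{ij}\Gamma_j}{\Gamma_i}\tilde y_j+\frac{\Gamma b_i}{\tau\Gamma_i}\Big).
\]
Up to a constant, the argument is a convex combination of admissible terminal rewards and of the functions $\pm\tilde y_j$. The outer function is a \textit{Max} state at temperature $\Gamma/\Gamma_i\ge1$, with one arc to a cemetery. By induction, $\tilde y_i$ belongs to the class. The rescaled output is a constant plus a convex combination of $0$, of terminal rewards and of the $\pm\tilde y_j$.
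\end{proof}
From now on we state all results for $\G$ or $\G_\pm$. Proposition~\ref{prop-net} transfers them to Softplus nets.

\subsection{Example of a game computing a parity}
Let $V_1,V_2\in\G_\pm$ and $u_i=e^{V_i}$. At temperature $1$, let \textit{Max} choose a sign $\pm$, and then let \textit{Min} choose between $\pm V_1$ and $\pm V_2$. The value satisfies
\[
e^V=\frac{u_1u_2}{u_1+u_2}+\frac1{u_1+u_2},
\qquad\text{hence}\qquad
\tanh\frac V2=\tanh\frac{V_1}2\tanh\frac{V_2}2 .
\]
This is the parity-check rule of Gallager's decoder~\cite{Gal}. By iteration, every nonempty $A\subset\{1,\dots,d\}$ gives a function $V_A\in\G_\pm$ with
\begin{equation}\label{e-parity}
V_A(x)=2\artanh\prod_{i\in A}\tanh\frac{x_i}2 .
\end{equation}

\section{Basics of series-parallel networks}\label{sec-networks}
\subsection{Effective conductances}
For $a,b>0$, write $a:b=ab/(a+b)$. Let $\N$ be the smallest set of functions on $(0,\infty)^m$ that contains the functions $u\mapsto cu_j$, $c>0$, and is stable under $+$ and $:$. Its elements are the effective conductances of series-parallel networks. It is stable under multiplication of the function, or of any variable, by a positive constant.

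\begin{lemma}[Dirichlet principle]\label{lem-dirichlet}
For every $\Phi\in\N$ there are a Euclidean space $H=H_1\oplus\dots\oplus H_m$, with orthogonal projections $P_j$ on the summands, and an affine subspace $\mathcal A\subset H$, such that
\[
\Phi(u)=\min_{v\in\mathcal A}\sum_ju_j\|P_jv\|^2 .
\]
\end{lemma}
\begin{proof}
For $cu_j$, take $H=H_j=\R$ and $\mathcal A=\{\sqrt c\}$. Suppose that $\Phi$ and $\Phi'$ are represented by $v+U$ and $v'+U'$, where $U,U'$ are linear subspaces. In the direct sum of the two spaces, their product represents $\Phi+\Phi'$. Since $a:b=\min_{s\in\R}(s^2a+(1-s)^2b)$, the affine subspace $\{(sv,(1-s)v'):s\in\R\}+U\times U'$ represents $\Phi:\Phi'$.
\end{proof}

We call \emph{realization} a real Hilbert space $\Hs$ with a unit vector $\zeta$, a self-adjoint operator $S$ with $\|S\|\le1$, and mutually orthogonal projections $P_1,\dots,P_m$ summing to $I$.

\begin{lemma}\label{lem-scatter}
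Let $\Phi\in\N$ satisfy $\Phi(1,\dots,1)=1$. There is a realization such that, for all $z\in\R^m$,
\[
\log\Phi(e^{z_1},\dots,e^{z_m})=2\ip{\zeta}{(I-XS)^{-1}X\zeta},\qquad X=\sum_j\tanh(z_j/2)P_j .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem-dirichlet}, and let $\zeta$ be the point of $\mathcal A$ closest to $0$. Then $\|\zeta\|=1$ and $\mathcal A=\zeta+U$ with $U\perp\zeta$. Decompose $H=\R\zeta\oplus U\oplus J$ orthogonally. For $s\in[-1,1]$, let $S_s$ act on these three summands as $s$, $-1$ and $+1$, respectively.

Fix $z$, put $C=\sum_je^{z_j}P_j$, and write $\Phi$ for $\Phi(e^{z_1},\dots,e^{z_m})$. Let $v=\zeta+v_U$ minimize $\ip{v}{Cv}$ on $\mathcal A$. Then $Cv\perp U$ and $\ip{Cv}{\zeta}=\ip{Cv}{v}=\Phi$, so that $Cv=\Phi\zeta+v_J$ with $v_J\in J$. Set
\[
v^-=Cv-v=(\Phi-1)\zeta-v_U+v_J,\qquad v^+=Cv+v=(\Phi+1)\zeta+v_U+v_J .
\]
We have $v^+=S_sv^-+(\Phi+1-s(\Phi-1))\zeta$. We also have $v^-=Xv^+$, because $X=(C-I)(C+I)^{-1}$. Therefore
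\[
(I-XS_s)v^-=(\Phi+1-s(\Phi-1))X\zeta .
\]
The operator on the left is invertible since $\|X\|<1$. Solving for $v^-$ and using $\ip{\zeta}{v^-}=\Phi-1$, we get
\[
\ip{\zeta}{(I-XS_s)^{-1}X\zeta}=\frac{\Phi-1}{\Phi+1-s(\Phi-1)} .
\]
The integral of the right side over $s\in[-1,1]$ is $\log\Phi$. It remains to take $\Hs=L^2([-1,1],ds/2;H)$, with the constant function $\zeta$, and with $S_s$ and $P_j$ acting pointwise.
\end{proof}

\subsection{Limits of networks}
Let $\overline\N$ be the set of positive functions that are pointwise limits of sequences in $\N$. In logarithmic coordinates, all these functions are $1$-Lipschitz for the sup norm. Pointwise convergence is therefore locally uniform, and $\overline\N$ is itself closed under such limits. It is stable under $+$, under $:$ and under positive scalars.

\begin{lemma}\label{lem-means}
If $\Phi,\Phi'\in\overline\N$ and $0<p\le1$, then $\overline\N$ contains
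\[
\Phi^{1-p}\,\Phi'^{\,p},\qquad(\Phi^p+\Phi'^{\,p})^{1/p},\qquad(\Phi^{-p}+\Phi'^{\,-p})^{-1/p}.
\]
\end{lemma}
\begin{proof}
These functions have the form $\Phi\,\varphi(\Phi'/\Phi)$, with $\varphi(t)$ equal to $t^p$, $(1+t^p)^{1/p}$ and $(1+t^{-p})^{-1/p}$. Each $\varphi$ is positive and increasing on $(0,\infty)$ and holomorphic on $\mathbb C\setminus(-\infty,0]$. Each preserves the upper half-plane: if $\arg t=\vartheta\in(0,\pi)$, then $\pm\arg(1+t^{\pm p})\in(0,p\vartheta)$. Any function with these properties can be written
\[
\varphi(t)=\alpha_0+\alpha_1t+\int_{(0,\infty)}\frac t{t+\lambda}\,\nu(d\lambda),
\]
where $\alpha_0,\alpha_1\ge0$ and $\nu$ is a positive measure with $\int(1+\lambda)^{-1}\nu(d\lambda)<\infty$, see~\cite[Theorem~6.2]{SSV}. Hence
\[
\Phi\,\varphi(\Phi'/\Phi)=\alpha_0\Phi+\alpha_1\Phi'+\int\big(\Phi:(\Phi'/\lambda)\big)\,\nu(d\lambda).
\]
Restrict $\nu$ to $[1/n,n]$ and round $\lambda$ to a power of $1+1/n$. For large $n$ the resulting finite sums belong to $\overline\N$, and they converge pointwise.
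\end{proof}

\begin{lemma}\label{lem-holo}
For $\Phi\in\overline\N$, the function $\log\Phi$ extends holomorphically to $\{u\in\mathbb C^m:\Real u_j>0\text{ for all }j\}$, and $|\Imag\log\Phi|<\pi/2$ there.
\end{lemma}
\begin{proof}
The right half-plane is stable under sums and inverses, which gives the claim for $\N$. Let $\Phi_n\to\Phi$ with $\Phi_n\in\N$. By Montel's theorem, a subsequence of $(\Phi_n-1)/(\Phi_n+1)$ converges to a holomorphic extension of $(\Phi-1)/(\Phi+1)$ of modulus at most $1$. The modulus is less than $1$ at real points, hence everywhere by the maximum principle. Thus $\Phi$ extends with positive real part.
\end{proof}

\section{Entropically regularized game as a resolvent}\label{sec-resolvent}
We now show that the two players, at temperature $1$, can simulate all chance moves and all higher temperatures to any accuracy.

\begin{proposition}\label{prop-limit}
Let $V\in\G$ be the value of a game with terminal vectors $w_1,\dots,w_m$. There is $\Phi\in\overline\N$ such that
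\[
V(x)=\log\Phi(e^{\ip{w_1}{x}},\dots,e^{\ip{w_m}{x}}).
\]
\end{proposition}
\begin{proof}
Replace each terminal reward $\ip{w_j}{x}$ by $\log u_j$. We show by backward induction that $e^{V_s}\in\overline\N$ as a function of $u$. This is clear at terminal states. Otherwise put $\Phi_{s'}=e^{r_{ss'}+V_{s'}}\in\overline\N$, and $p=1/\tau_s\le1$ when $s$ belongs to a player. By~\eqref{e-SB}, $e^{V_s}$ is one of
\[
\Big(\sum_{s'}\Phi_{s'}^{p}\Big)^{1/p},\qquad\Big(\sum_{s'}\Phi_{s'}^{-p}\Big)^{-1/p},\qquad\prod_{s'}\Phi_{s'}^{p_{ss'}} .
\]
Each is obtained by iterating a binary operation of Lemma~\ref{lem-means}.
\end{proof}

\begin{theorem}\label{th-resolvent}
Let $V\in\G$ be the value of a game with terminal vectors $w_1,\dots,w_m$, and let $x^0\in\R^d$. There is a realization such that~\eqref{e-main} holds for all $h\in\R^d$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop-limit}, after rescaling the variables and the functions, there are $\Phi_n\in\N$ with $\Phi_n(1,\dots,1)=1$ such that, for all $h$,
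\[
V(x^0+h)-V(x^0)=\lim_n\log\Phi_n(e^{\ip{w_1}{h}},\dots,e^{\ip{w_m}{h}}).
\]
Let $(\Hs_n,\zeta_n,S_n,P_{n,j})$ be the realizations of Lemma~\ref{lem-scatter}. For a real noncommutative polynomial $q$ in the letters $S,P_1,\dots,P_m$, let $q_n$ be its evaluation in the $n$th realization. There are countably many words, so along a subsequence $\ip{q_n\zeta_n}{q'_n\zeta_n}$ converges for all $q,q'$. The limit is a positive semidefinite form on the polynomials. Let $\Hs$ be the Hilbert space it defines, let $\zeta$ be the class of $1$, and let the letters act by left multiplication. The identities and inequalities defining a realization pass to the limit.

Each term of the Neumann series $2\sum_{l\ge0}\ip{\zeta_n}{(X_nS_n)^lX_n\zeta_n}$ converges to the corresponding term in $\Hs$. The $l$th term is bounded by $2\max_j|\tanh(\ip{w_j}{h}/2)|^{l+1}$, uniformly in $n$. Dominated convergence gives~\eqref{e-main}.
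\end{proof}

\begin{remark}
Expanding the resolvent yields a sum over paths,
\[
V(x)=V(0)+2\sum_{l\ge1}\ \sum_{j_1,\dots,j_l}\ip{\zeta}{P_{j_1}SP_{j_2}\cdots SP_{j_l}\zeta}\prod_{i=1}^l\tanh\frac{\ip{w_{j_i}}{x}}2 .
\]
In the path integral of~\cite[Section~5.1]{GV}, the paths that contribute are determined by the optimal policies, and hence by the input. Here the coefficients are the same for all inputs.
\end{remark}

\section{Some applications of the game/network correspondence}\label{sec-appl}
\subsection{Bounds on the iterated Laplacians}
Let $E_{2k}$ be the secant numbers, defined by $\sec\lambda=\sum_kE_{2k}\lambda^{2k}/(2k)!$. The partial fraction expansion of the secant gives
\begin{equation}\label{e-euler}
E_{2k}=2(2k)!\Big(\frac2\pi\Big)^{2k+1}\sum_{i\ge0}\frac{(-1)^i}{(2i+1)^{2k+1}}\le\frac4\pi\Big(\frac4{\pi^2}\Big)^k(2k)! .
\end{equation}

\begin{lemma}\label{lem-pair}
Let $Z_1,\dots,Z_d$ be self-adjoint operators on $\Hs$ with $\sum_iZ_i^2\le I$, and let $B_1,\dots,B_{2k-1}$ be contractions. If $\sigma:\{1,\dots,2k\}\to\{1,\dots,k\}$ takes each value exactly twice, then
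\[
\Big\|\sum_{i_1,\dots,i_k=1}^dZ_{i_{\sigma(1)}}B_1Z_{i_{\sigma(2)}}\cdots B_{2k-1}Z_{i_{\sigma(2k)}}\Big\|\le1 .
\]
\end{lemma}
\begin{proof}
Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and put $Y_i=e_ie_0^\top+e_0e_i^\top$ for $1\le i\le d$. Then $\ip{e_0}{Y_iY_{i'}e_0}=\delta_{ii'}$. The operator $\hat Z=\sum_iZ_i\otimes Y_i$ has block form $\left(\begin{smallmatrix}0&D^*\\D&0\end{smallmatrix}\right)$ with $D^*D=\sum_iZ_i^2$, so it is a contraction. On $\Hs\otimes(\R^{d+1})^{\otimes k}$, let $\hat Z^{(l)}$ be its copy acting on $\Hs$ and on the $l$th factor. The sum in the statement is the compression to $\Hs\otimes e_0^{\otimes k}$ of the contraction
\[
\hat Z^{(\sigma(1))}(B_1\otimes I)\hat Z^{(\sigma(2))}\cdots(B_{2k-1}\otimes I)\hat Z^{(\sigma(2k))}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-laplace}
For all $V\in\G$, $x^0\in\R^d$ and $k\ge1$, we have $|\Delta^kV(x^0)|\le E_{2k}$.
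\end{proposition}
\begin{proof}
Take the realization of Theorem~\ref{th-resolvent} at $x^0$. Put $Z_i=\sum_j(w_j)_iP_j$ and $Z(h)=\sum_ih_iZ_i$. Then
\[
X(h)=\tanh(Z(h)/2),\qquad\|Z(h)\|\le\|h\|_2,\qquad\sum_iZ_i^2=\sum_j\|w_j\|_2^2P_j\le I .
\]
Insert the Taylor series of $\tanh$ in the Neumann series of~\eqref{e-main}. The part of degree $n\ge1$ in $h$ is a finite linear combination of forms
\begin{equation}\label{e-form}
\ip{\zeta}{Z(h)B_1Z(h)\cdots B_{n-1}Z(h)\zeta},\qquad B_l\in\{I,S\}.
\end{equation}
The Taylor coefficients of $\tan$ are the absolute values of those of $\tanh$. Hence the absolute values of the coefficients of this combination sum to the coefficient of $\lambda^n$ in
\[
\frac{2\tan(\lambda/2)}{1-\tan(\lambda/2)}=\sec\lambda+\tan\lambda-1 .
\]
In particular the expansion converges absolutely for $\|h\|_2<\pi/2$, and it is the Taylor expansion of $V$ at $x^0$. For $n=2k$, the sum of the absolute values is $E_{2k}/(2k)!$.

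Only the part of degree $2k$ contributes to $\Delta^kV(x^0)$. Apply $\Delta^k=\sum_{i_1,\dots,i_k}\partial_{i_1}^2\cdots\partial_{i_k}^2$ to~\eqref{e-form}. There are $(2k)!$ ways to assign the $2k$ derivatives to the $2k$ factors $Z(h)$. For each of them, the sum over $i_1,\dots,i_k$ has absolute value at most $1$, by Lemma~\ref{lem-pair}.
\end{proof}

\subsection{One feature map for all games}
Let $g$ be a standard Gaussian vector in $\R^d$. For an integer $k\ge1$, consider the square integrable random variables
\[
\Psi_k(x)=\exp\big(\sqrt k\ip{g}{x}-k\|x\|_2^2/2\big),
\qquad\text{which satisfy}\qquad
\ip{\Psi_k(x)}{\Psi_k(x')}_{L^2}=e^{k\ip{x}{x'}} .
\]

\begin{theorem}\label{th-feature}
For every $V\in\G$ and $k\ge1$ there is $\beta\in L^2$ with $\|\beta\|\le|V(0)|+3$ such that
\[
|V(x)-\ip{\beta}{\Psi_k(x)}|\le2e^{-k}\qquad\text{for all }x\in\R^d .
\]
\end{theorem}
\begin{proof}
Let $T_sV(x)=\E V(x+\sqrt s\,g)$ be the heat semigroup. Since the derivatives of $V$ are bounded, $s\mapsto T_sV(x)$ is smooth on $[0,\infty)$, with $j$th derivative $2^{-j}T_s\Delta^jV(x)$. Put
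\[
t=\frac1k,\qquad q=\sum_{j=0}^{k-1}\frac{(-t/2)^j}{j!}\Delta^jV,\qquad c_j=\frac{(t/2)^j}{j!}E_{2j}.
\]
Taylor's formula at $s=t$, evaluated at $s=0$, and Proposition~\ref{prop-laplace} give $|V-T_tq|\le c_k$ on $\R^d$.

Stirling's bounds give $(2j)!/j!\le\sqrt2\,(4j/e)^j$. With~\eqref{e-euler}, we obtain for $1\le j\le k$
\[
c_j\le\frac{4\sqrt2}\pi\Big(\frac{8tj}{e\pi^2}\Big)^j\le2\cdot3^{-j}.
\]
Thus $|V-T_tq|\le2e^{-k}$, and also $|q-V|\le\sum_{j=1}^{k-1}c_j\le1$.

Let $\beta=q(\sqrt t\,g)$. Translating the Gaussian measure gives $T_tq(x)=\ip{\beta}{\Psi_k(x)}$. The mean of $V(\sqrt t\,g)$ is within $t/2$ of $V(0)$, because $|\Delta V|\le E_2=1$. Its variance is at most $t$ by the Gaussian Poincar\'e inequality, because $V$ is $1$-Lipschitz. Therefore $\|\beta\|\le|V(0)|+t/2+\sqrt t+1\le|V(0)|+3$.
\end{proof}

\begin{remark}
The conclusion passes to pointwise limits of elements of $\G$, by weak compactness of balls in $L^2$. So Theorem~\ref{th-learn} and Corollary~\ref{cor-collapse} below also cover infinite-horizon games with discount factor $\gamma<1$. These may have running rewards $\ip{w}{x}+c$ with $\|w\|_2\le1-\gamma$, since $\ip{w}{x}+\gamma V$ is a convex combination of $V$ and of an admissible terminal reward.
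\end{remark}

\subsection{Polynomial approximation on a cube}
For $R>0$, put $\theta=\tanh(R/2)$, $\eta_k=2\artanh(\theta^k)$ and $t(x)=(\tanh(x_i/2))_{i\le d}$.

\begin{theorem}\label{th-poly}
Let $k\ge1$. For every $V\in\G_\pm$ there is a polynomial $p$ of degree less than $k$ such that $|V(x)-p(t(x))|\le\eta_k$ on $[-R,R]^d$. If $d\ge k$, no smaller bound is valid for all $V\in\G_\pm$.
\end{theorem}
\begin{proof}
We use the duality argument of optimal recovery~\cite{MR}. Consider the real vector space of holomorphic functions $\varphi=\sum_i\varphi_i\lambda^i$ on the unit disc that have real coefficients and a finite seminorm $|\varphi|_*=\frac2\pi\sup|\Imag\varphi|$.

Suppose that $|\varphi|_*\le1$ and $\varphi_0=\dots=\varphi_{k-1}=0$. Then $\tanh(\varphi/2)$ has modulus at most $1$ and vanishes to order $k$ at $0$. The Schwarz lemma gives $|\tanh(\varphi(\theta)/2)|\le\theta^k$, that is, $|\varphi(\theta)|\le\eta_k$. By the Hahn--Banach theorem, evaluation at $\theta$ extends from this subspace of codimension $k$ to a linear form bounded by $\eta_k|\cdot|_*$. The extension differs from evaluation at $\theta$ by a combination of the first $k$ coefficients. So there are real numbers $\mu_i$ such that, for all $\varphi$,
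\begin{equation}\label{e-recovery}
\Big|\varphi(\theta)-\sum_{i<k}\mu_i\varphi_i\Big|\le\eta_k|\varphi|_* .
\end{equation}

We have $e^{\pm x_i}=(1\pm t_i)/(1\mp t_i)$. By Proposition~\ref{prop-limit} and Lemma~\ref{lem-holo}, $V(x)=G(t(x))$, where $G$ is holomorphic on the unit polydisc, has real coefficients, and satisfies $|\Imag G|<\pi/2$. Let $G_i$ be its homogeneous part of degree $i$. For $t\in[-\theta,\theta]^d$, apply~\eqref{e-recovery} to $\varphi(\lambda)=G(\lambda t/\theta)$. This proves the bound with $p=\sum_{i<k}\mu_i\theta^{-i}G_i$.

Conversely, take $|A|=k$ in~\eqref{e-parity}. At the points $x=R\sigma$, $\sigma\in\{\pm1\}^d$, we have $V_A=\eta_k\chi_A$, where $\chi_A=\prod_{i\in A}\sigma_i$. A polynomial of degree less than $k$ in $t=\theta\sigma$ is orthogonal to $\chi_A$. So $(V_A-p)\chi_A$ has mean $\eta_k$ over these points.
\end{proof}

\section{The inverse game problem}\label{sec-inverse}
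\subsection{A polynomial-time algorithm}
Let $\ell(v,y)$ be a loss that is convex and $1$-Lipschitz in $v\in\R$, such as the absolute, hinge or logistic loss. Let $(x,y)$ have an arbitrary distribution with $\E|\ell(0,y)|<\infty$, and put $\Ls(f)=\E\,\ell(f(x),y)$. We count arithmetic operations and evaluations of elementary functions and of subgradients of $\ell$.

We recall online gradient descent~\cite{Zin}. Let $\Psi$ be a feature map with $\|\Psi(x)\|^2\le K$. Fix $M>0$ and $n$, and put $\alpha=M/\sqrt{Kn}$. Given $(x_i,y_i)_{i\le n}$, define
\[
\beta_1=0,\qquad f_i=\ip{\beta_i}{\Psi(\cdot)},\qquad\beta_{i+1}=\beta_i-\alpha\ell_i'\Psi(x_i),
\]
where $\ell_i'\in[-1,1]$ is a subgradient of $\ell(\cdot,y_i)$ at $f_i(x_i)$. For every $\beta$,
\[
2\alpha\ell_i'\ip{\beta_i-\beta}{\Psi(x_i)}\le\|\beta_i-\beta\|^2-\|\beta_{i+1}-\beta\|^2+\alpha^2K .
\]
Summing and using convexity, we get, for every sequence of data and every $\|\beta\|\le M$,
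\begin{equation}\label{e-regret}
\frac1n\sum_{i\le n}\ell(f_i(x_i),y_i)\le\frac1n\sum_{i\le n}\ell(\ip{\beta}{\Psi(x_i)},y_i)+M\sqrt{K/n}.
\end{equation}
If the data are independent samples, then $f_i$ is independent of $(x_i,y_i)$. By Jensen's inequality, $\bar f=\frac1n\sum_if_i$ then satisfies
\begin{equation}\label{e-batch}
\E\,\Ls(\bar f)\le\Ls(\ip{\beta}{\Psi(\cdot)})+M\sqrt{K/n}.
\end{equation}

\begin{theorem}\label{th-learn}
Let $R>0$, $B\ge0$, $0<\eps\le1$, and suppose that $\|x\|_2\le R$ almost surely. From $n=\lceil(B+1)^2(11/\eps)^{2+R^2}\rceil$ independent samples, one can compute in time $O(dn^2)$ a Softplus net $\hat f$ with one hidden layer of at most $n$ neurons, such that
\[
\E\,\Ls(\hat f)\le\inf\{\Ls(V):V\in\G,\ |V(0)|\le B\}+\eps .
\]
\end{theorem}
\begin{proof}
Take $k=\lceil\log(4/\eps)\rceil$, so that $2e^{-k}\le\eps/2$ and $e^k\le11/\eps$. Run gradient descent with $\Psi=\Psi_k$, $K=(11/\eps)^{R^2}$ and $M=3(B+1)$. Then $M\sqrt{K/n}\le3\eps/11$. By Theorem~\ref{th-feature} and~\eqref{e-batch}, every $V\in\G$ with $|V(0)|\le B$ satisfies
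\[
\E\,\Ls(\bar f)\le\Ls(V)+\eps/2+3\eps/11\le\Ls(V)+4\eps/5 .
\]
The iterates are $f_i(x)=-\alpha\sum_{j<i}\ell_j'e^{k\ip{x_j}{x}}$. So each step costs $O(dn)$, and $\bar f(x)=\sum_{j<n}\lambda_je^{k\ip{x_j}{x}}$ with known coefficients $\lambda_j$. The inequality $0\le u-\log(1+u)\le u^2/2$, for $u\ge0$, gives
\begin{equation}\label{e-exp}
0\le e^s-e^c\soft_1(s-c)\le e^{2s-c}/2 .
\end{equation}
Choose $c$ with $e^{2kR^2-c}\sum_j|\lambda_j|\le\eps/5$, and put $\hat f(x)=\sum_j\lambda_je^c\soft_1(k\ip{x_j}{x}-c)$. Then $|\hat f-\bar f|\le\eps/5$ on the ball.
\end{proof}

\begin{corollary}\label{cor-collapse}
For every $V\in\G$, $R>0$ and $0<\eps\le1$, there is a Softplus net $f$ with one hidden layer of at most $(11/\eps)^{2+R^2}$ neurons such that $|V(x)-f(x)|\le\eps$ whenever $\|x\|_2\le R$.
\end{corollary}
\begin{proof}
Using the output bias, we may assume that $V(0)=0$. Run the previous algorithm with $B=0$ and the absolute loss. At step $i$, let $x_i$ maximize $|f_i-V|$ on the ball, and let $y_i=V(x_i)$. By Theorem~\ref{th-feature} and~\eqref{e-regret}, the average of these maxima is at most $4\eps/5$. So some $f_i$, which is a sum of at most $n-1$ exponentials, is within $4\eps/5$ of $V$ on the whole ball. We conclude by~\eqref{e-exp}.
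\end{proof}

For the cube, recall that $\theta=\tanh(R/2)$, and put $\kappa(\eps)=\lfloor\log(1/\eps)/\log(1/\theta)\rfloor$.

\begin{corollary}\label{cor-cube}
Let $0<\eps\le1$, and suppose that $x\in[-R,R]^d$ almost surely. From $n=\lceil4(B+7)^2(d+1)^{\kappa(\eps/6)}/\eps^2\rceil$ independent samples, one can compute in time polynomial in $n$ and $d$ a function $\bar f$ with
\[
\E\,\Ls(\bar f)\le\inf\{\Ls(V):V\in\G_\pm,\ |V(0)|\le B\}+\eps .
\]
\end{corollary}
\begin{proof}
Take $k=\kappa(\eps/6)+1$, so that $\theta^k\le\eps/6$ and $\eta_k\le3\theta^k\le\eps/2$. Let $\Psi(x)$ list the monomials of degree less than $k$ in $t(x)$, so that we may take $K=(d+1)^{k-1}$. We bound the coefficients of the polynomial $p$ constructed in Theorem~\ref{th-poly}.

Testing~\eqref{e-recovery} on $\lambda^i$ gives $\mu_0=1$ and $|\mu_i-\theta^i|\le2\eta_k/\pi\le2\theta^k$. Hence $|\mu_i\theta^{-i}|\le3$. Parseval's identity for $\Imag G$, on tori of radii tending to $1$, shows that the squares of the nonconstant coefficients of $G$ sum to at most $\pi^2/2$. So the coefficient vector of $p$ has norm at most $B+3\pi/\sqrt2\le B+7$. Apply~\eqref{e-batch} with $M=B+7$.
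\end{proof}

\subsection{Exact solution for games with one input}
When $d=1$, the holomorphic extension of Lemma~\ref{lem-holo} is the only constraint on finitely many values of a game. Put $\Omega=\{z\in\mathbb C:|\Imag z|<\pi/2\}$.

\begin{theorem}\label{th-pick}
Let $x_1,\dots,x_n$ be distinct real numbers and let $y_1,\dots,y_n$ be real. The following are equivalent.
\begin{enumerate}
\item[(i)] Some $V\in\G$ satisfies $V(x_i)=y_i$ for all $i$.
\item[(ii)] Some holomorphic map $\varphi:\Omega\to\Omega$ satisfies $\varphi(x_i)=y_i$ for all $i$.
\item[(iii)] The matrix with entries $\cosh(\frac{y_i-y_j}2)/\cosh(\frac{x_i-x_j}2)$ is positive semidefinite.
\item[(iv)] The data are reproduced by a game at temperature $1$ in which \textit{Max} chooses one of at most $n$ moves, after which \textit{Min} chooses the sign of the terminal reward $\pm x$.
\end{enumerate}
\end{theorem}
\begin{proof}
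Clearly (iv) implies (i). Proposition~\ref{prop-limit} and Lemma~\ref{lem-holo} show that (i) implies (ii).

The exponential maps $\Omega$ conformally onto the right half-plane. Pick's theorem~\cite{AM} states that a holomorphic self-map of this half-plane sending each $e^{x_i}$ to $e^{y_i}$ exists if and only if the matrix $(e^{y_i}+e^{y_j})/(e^{x_i}+e^{x_j})$ is positive semidefinite. This matrix is diagonally congruent to the one in (iii), so (ii) and (iii) are equivalent.

Assume (ii). The function $\Real\exp\varphi(\log s)$ is positive and harmonic on the right half-plane. At real points $s>0$, its Poisson representation reads $cs+\int_\R s(s^2+\lambda^2)^{-1}\mu(d\lambda)$, with $c\ge0$ and $\mu\ge0$. Substituting $p=1/(1+\lambda^2)$, and placing the mass $c$ at $p=0$, we obtain a finite positive measure $\nu$ with
\[
e^{y_i}=\int_{[0,1]}\frac{\nu(dp)}{pe^{x_i}+(1-p)e^{-x_i}}\qquad(1\le i\le n).
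\]
By Carath\'eodory's theorem for cones, $\nu$ may be replaced by a measure with at most $n$ atoms $p_l$, of masses $c_l>0$. The function
\[
V(x)=\log\sum_l\frac{c_l}{p_le^x+(1-p_l)e^{-x}}
\]
is the value of a game as in (iv). When $p_l\in\{0,1\}$, \textit{Min} has a single move.
\end{proof}

\begin{remark}
In electrical terms, $e^x$ is the Laplace variable, the terminal rewards $\pm x$ are capacitors and inductors, and the game in (iv) is Foster's canonical network~\cite{Fos}.
\end{remark}

\subsection{Lower bounds}
A \emph{statistical query algorithm} with tolerance $\delta$ accesses the data by submitting functions $\psi(x,y)\in[-1,1]$. For each of them it receives an arbitrary number within $\delta$ of $\E\psi(x,y)$. We say that it \emph{learns} a class on a set if it returns, with probability at least $1/2$, a function $\hat f$ with $\E|\hat f(x)-y|\le\eps$. This is required for every distribution of $x$ on the set, whenever $y=V(x)$ for some $V$ in the class with $V(0)=0$.

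\begin{theorem}\label{th-lower}
Let $R\ge1$ and $0<\eps\le1/2$. Consider an algorithm that makes at most $Q$ queries with tolerance $\delta$.
\begin{enumerate}
\item[(i)] If it learns $\G$ on the Euclidean ball of radius $R$, and if
\[
d\ge m\coloneqq\max\Big(\Big\lfloor\frac{R^2}{\log^2(4R^2)}\Big\rfloor,\Big\lfloor\frac{4R}{\pi^2}\log\frac1\eps\Big\rfloor\Big),
\]
then $Q/\delta^2\ge2^{m-2}-4$.
\item[(ii)] If it learns $\G_\pm$ on $[-R,R]^d$, then $Q/\delta^2\ge\frac12\binom d{\kappa(\eps)}-4$.
\end{enumerate}
\end{theorem}
In particular, the exponent of $d$ in (ii) is that of Corollary~\ref{cor-cube}, up to replacing $\eps$ by $\eps/6$.

\begin{proof}
We first recall the parity argument of~\cite{BFJ}. Let $x=\rho\sigma$, with $\sigma$ uniform on a discrete cube. Suppose that $N$ different functions $2\eps\chi_A$ are restrictions of admissible values $V$. Let $\E_0$ denote expectation when $y=\pm2\eps$ is a fair sign independent of $x$. For $y=2\eps\chi_A$, we have $\E\psi-\E_0\psi=\E[\psi^-\chi_A]$, where $\psi^-(x)=(\psi(x,2\eps)-\psi(x,-2\eps))/2$. By Parseval's identity, the answer $\E_0\psi$ is valid for all but at most $\delta^{-2}$ sets $A$. Let the oracle give this answer whenever it is valid.

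Fix the random bits of the algorithm. It then returns the same $\hat f$ for all but at most $Q/\delta^2$ sets. If $\hat f$ succeeds for $A$, then $\hat f/(2\eps)$, clipped to $[-1,1]$, has correlation at least $1/2$ with $\chi_A$. This happens for at most $4$ sets. Averaging over the random bits gives $N/2\le Q/\delta^2+4$.

It remains to realize the parities. We may assume $m\ge1$ in (i) and $\kappa(\eps)\ge1$ in (ii). Since the classes are convex and contain $0$, any amplitude at least $2\eps$ can be scaled down to $2\eps$.

For (ii), take $\rho=R$ and $|A|=\kappa(\eps)$ in~\eqref{e-parity}. The amplitude is at least $2\theta^{\kappa(\eps)}\ge2\eps$.

For (i), use only the first $m$ coordinates, and the $2^{m-1}$ sets $A$ of odd size. If $m$ is the first term of the maximum, take $\rho=\log(4R^2)$. Then $\|x\|_2\le R$ and $m\le R^2$. The amplitude of~\eqref{e-parity} is at least
\[
2\tanh^m(\rho/2)\ge2(1-2me^{-\rho})\ge1\ge2\eps .
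\]
If $m$ is the second term, take $\rho=R/\sqrt m$, $w=\mathbf 1_A/\sqrt m$ and $\omega=\pi m/(2R)$. Then
\[
\sin(\omega\ip{w}{x})=\sin\Big(\frac\pi2\sum_{i\in A}\sigma_i\Big)=\pm\chi_A,
\]
with a sign depending only on $|A|$. The function $\varphi(z)=\pm2\eps\sin(\omega z)$ maps $\Omega$ into itself, because $|\Imag\varphi|\le\eps e^{\pi\omega/2}\le1$ there. By Theorem~\ref{th-pick}, a game with terminal rewards $\pm z$ agrees with $\varphi$ at $0$ and at the finitely many values of $\ip{w}{x}$. Substituting $z=\ip{w}{x}$, with $\|w\|_2\le1$, gives the required element of $\G$.
\end{proof}

\end{document}
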